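# A Short Proof That the Train Scheduling Polytope with Narrow Departure Windows Is Integral

Claude

*Autonomous unpublished manuscript*

This paper gives a short, elementary proof of the integer-optimality theorem of Barah, Seifi, and Ostrowski for train scheduling. In their model every train must run, routes and travel times are fixed, and a track holds one train at a time. Their theorem assumes that the earliest and latest departure times of each trip differ by less than its travel time. We show that, under this assumption, rounding all cumulative departure variables at one common threshold writes any fractional solution as an average of feasible timetables. The linear relaxation is therefore an integral polytope, and the theorem's assumption on the objective function can be dropped.

*Key words:* Non-periodic Train Scheduling, Integral Polytopes, Threshold Rounding

---

## 1. Introduction

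A railway timetable must move each train along its route while keeping trains that share a track apart. In a discrete-time model, the first requirement is a network flow condition and the second is a packing condition. Their combination can have fractional vertices, so it is useful to know when linear programming alone yields an optimal timetable.

Discrete-time models of this kind were developed by Brännlund et al. (1998) and Caprara et al. (2002), among others. Barah et al. (2019) studied such a model with fixed routes, fixed travel times, and one train per track at a time. They showed that its relaxation has an integer optimum when departure windows are narrow relative to travel times, profits are nonnegative and nonincreasing in time, and waiting penalties are nonnegative. Their argument uses total unimodularity for interval graphs, a face obtained by fixing variables, an auxiliary polytope that permits negative waiting, a claim about earliest departures, and an iterative cutting procedure. In their Section 3.2 they also suggest that the polytope may be integral.

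Related integrality results are known in scheduling. The time-indexed polytope for precedence constraints alone is integral (Gröflin et al. 1982, Chaudhuri et al. 1994); Möhring et al. (2001) survey this work. Bertsimas et al. (1999) proved the integrality of several classical polyhedra by rounding all variables with one random threshold. In scheduling, the resulting times are known as $\alpha$-points (see Skutella 2006). Closest to our setting, Bärmann et al. (2018) gave totally unimodular reformulations for problems with *staircase compatibility*, derived integer solutions from fractional ones, and applied the results to railway timetabling.

In this paper, we prove the theorem of Barah et al. (2019) by threshold rounding. The technique comes from the work above. We also reuse two observations of Barah et al.: the departure variables determine all other variables, and narrow windows fix the order of the trains on each track. Our contribution is a direct check that the rounding respects the track constraints as they are written. For each pair of trains on a track, one constraint at one well-chosen time suffices. The proof invokes no outside result and applies to every linear objective, which confirms the suggested integrality for fixed travel times.

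Section 2 states the model. Section 3 proves the theorem, Section 3.1 deduces the decomposition result of Barah et al., and Section 3.2 discusses waiting penalties. Section 4 concludes.

## 2. The Basic Model

We use the model of Barah et al. (2019) with shorter indices. The time periods are $T=\{1,\dots,|T|\}$. Each train follows a fixed route from an artificial source, through a sequence of stations, to an artificial sink. A *leg* is the trip of one train from one point of its route to the next. Thus a leg $i$ stands for a train–station pair $(l,s)$ in their notation. Table 1 lists the data and variables. All times are integers.

**Table 1** The notation.

| Symbol | Description |
|---|---|
| $[\underline T_i,\overline T_i]\subseteq T$ | Departure window of leg $i$ |
| $\epsilon_i\ge 0$ | Travel time of leg $i$, positive if the leg uses a track |
| $D_i\ge 0$ | Required dwell time before leg $i$ |
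| $I_e$ | Set of legs that use track $e$, in either direction |
| $x_{i,t}$ | Leg $i$ departs in period $t$ |
| $d_{i,t}$ | The dwell before leg $i$ begins in period $t$ |
| $w_{i,t}$ | The train waits before leg $i$ in period $t$ |

Legs that leave the source have no dwell or waiting variables. Variables with time index $t\le0$ are read as zero.

Every leg departs once, within its window:

$$\sum_{t\in T}x_{i,t}=1,\qquad x_{i,t}=0\quad\forall t\notin[\underline T_i,\overline T_i].\tag{1}$$

Whenever leg $h$ immediately precedes leg $i$ on a route, flow is conserved:

$$d_{i,t}=x_{h,t-\epsilon_h},\qquad d_{i,t-D_i}+w_{i,t-1}=w_{i,t}+x_{i,t}\qquad\forall t\in T.\tag{2}$$

A leg $i\in I_e$ that departs in period $u$ occupies $e$ in periods $u,\dots,u+\epsilon_i-1$. The track-occupancy constraints are therefore

$$\sum_{i\in I_e}\ \sum_{u=t-\epsilon_i+1}^{t}x_{i,u}\le1\qquad\forall e,\ \forall t\in T.\tag{3}$$

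Let $P_{LP}$ be the set of points $(x,d,w)$ with entries in $[0,1]$ that satisfy (1)–(3). Its integer points are the feasible timetables. Given profits $\rho$ and waiting penalties $\mu$, the objective is

$$\max\ \sum_{i,t}\rho_{i,t}x_{i,t}-\sum_{i,t}\mu_{i,t}w_{i,t}.\tag{4}$$

Two details of the original presentation do not affect our results. First, Barah et al. impose the unit sum in (1) at the source and an inequality elsewhere. Flow conservation in their network makes all of these equalities, as in their equations (11) and (21). Second, their network omits some dwell and waiting arcs. Fixing the corresponding variables to zero selects a face of $P_{LP}$, and a face of an integral polytope is integral.

It is convenient to use the cumulative departures

$$X_i(t)=\sum_{u\le t}x_{i,u}\qquad(t\in\mathbb Z).$$

On $P_{LP}$, the function $X_i$ is nondecreasing, equals $0$ for $t<\underline T_i$, and equals $1$ for $t\ge\overline T_i$. Summing over time shows that (2) is equivalent to

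$$d_{i,t}=x_{h,t-\epsilon_h},\qquad w_{i,t}=X_h(t-\epsilon_h-D_i)-X_i(t)\qquad\forall t\in T,\tag{5}$$

and (3) reads

$$\sum_{i\in I_e}\bigl(X_i(t)-X_i(t-\epsilon_i)\bigr)\le1\qquad\forall e,\ \forall t\in T.\tag{6}$$

## 3. Polyhedral Study of the Model

Barah et al. (2019) consider the following two conditions. They impose the first on all legs, but we need it only for legs that use a track.

**Condition 1** $\ \overline T_i-\underline T_i<\epsilon_i$ for every leg $i$ that uses a track.

**Condition 2** $\ \rho_{i,t}\ge\rho_{i,t+1}\ge0$ and $\mu_{i,t}\ge0$ for all $i$ and $t$.

Their Theorem 1 states that, for a feasible instance satisfying both conditions, (4) has an integer-optimal solution over $P_{LP}$. It is a special case of the following result.

**THEOREM 1.** *If Condition 1 holds, then every point of $P_{LP}$ is a convex combination of integer points of $P_{LP}$. In particular, if $P_{LP}$ is also nonempty, every linear objective attains its maximum over $P_{LP}$ at an integer point.*

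*Proof of Theorem 1.* Fix $(x,d,w)\in P_{LP}$ and $\theta\in(0,1]$. Let each leg $i$ depart at

$$\tau_i=\min\{t: X_i(t)\ge\theta\}\in[\underline T_i,\overline T_i].$$

Let $x^\theta$ be the 0–1 vector of these departures. Its cumulative sum $X_i^\theta(t)$ is $1$ if $X_i(t)\ge\theta$ and $0$ otherwise. Define $d^\theta$ and $w^\theta$ from $x^\theta$ by (5). Then (1) and (2) hold, and $d^\theta$ is binary.

*Waiting is nonnegative.* By (5), $w_{i,t}\ge0$ means $X_h(t-\epsilon_h-D_i)\ge X_i(t)$. Rounding both sides at $\theta$ preserves this inequality, so $w^\theta_{i,t}\in\{0,1\}$.

*No two legs conflict.* Take distinct legs $i,j\in I_e$, named so that $\overline T_i\le\overline T_j$, and put

$$t=\max\{\overline T_i,\tau_j\}.$$

Since $t\ge\overline T_i$, we have $X_i(t)=1$. Since $t\le\overline T_j$, Condition 1 gives $t-\epsilon_j<\underline T_j$, so $X_j(t-\epsilon_j)=0$. All terms in (6) are nonnegative, and keeping only those of $i$ and $j$ gives

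$$1-X_i(t-\epsilon_i)+X_j(t)\le1.$$

Thus $X_i(t-\epsilon_i)\ge X_j(t)\ge\theta$, which means $\tau_i+\epsilon_i\le t=\max\{\overline T_i,\tau_j\}$. Condition 1 also gives $\tau_i+\epsilon_i>\overline T_i$, so $\tau_i+\epsilon_i\le\tau_j$. Leg $i$ therefore clears the track before leg $j$ enters it. Hence (3) holds, and $(x^\theta,d^\theta,w^\theta)$ is an integer point of $P_{LP}$.

*The timetables average to the given point.* For all $i$ and $t$, we have $\int_0^1X_i^\theta(t)\,d\theta=X_i(t)$. All variables are linear functions of the cumulative sums, so

$$(x,d,w)=\int_0^1(x^\theta,d^\theta,w^\theta)\,d\theta.$$

The integrand takes finitely many values, so this is a convex combination. For any linear objective, one of its terms is at least as good as $(x,d,w)$. $\square$

The proof also gives a rounding rule. Each timetable that occurs does so for an interval of thresholds of positive length. If $(x,d,w)$ is optimal, all of these timetables must then be optimal. Taking $\theta=1$ shows that, under Condition 1, *an optimal timetable is obtained from any optimal LP solution by letting each leg depart in the last period in which it carries positive flow.*

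### 3.1. Decomposing General Instances into Integral Polytopes

Now allow windows of any length. Following Barah et al. (2019), partition the window of each leg $i$ that uses a track into blocks of at most $\epsilon_i$ consecutive periods. For each block $B$, add the variable

$$z_{i,B}=\sum_{t\in B}x_{i,t}.$$

The *extended formulation* requires $z$ to be binary and $(x,d,w)$ to lie in $P_{LP}$.

**COROLLARY 1.** *For each binary $z$, the feasible points $(x,d,w)$ of the extended formulation form an integral polytope, possibly empty. Hence, if the extended formulation is feasible, it has an integer-optimal solution for every linear objective.*

*Proof of Corollary 1.* By (1), a feasible binary $z$ selects exactly one block for each leg that uses a track. Fixing $z$ is then the same as replacing each such window by its selected block. The resulting instance satisfies Condition 1, so Theorem 1 applies. $\square$

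### 3.2. The Role of Waiting Penalties

One might hope to shorten the proof under Condition 2 by taking the earliest feasible timetable. With waiting penalties, however, that timetable need not be optimal.

Consider stations $1,2,3$ on a line, with travel times $2$, dwell times $0$, $\rho\equiv0$, and $\mu\equiv1$. Train A runs $1\to2\to3$ with departure windows $[3,4]$ and $[5,6]$. Train B runs $3\to2$ and must depart in period $4$. The artificial legs are timed so that they force no waiting. Both conditions hold.

Train B occupies the second track in periods $4$ and $5$, so A must leave station $2$ in period $6$. If A leaves station $1$ in period $3$, it waits for one period and the objective value is $-1$. If it leaves in period $4$, the value is $0$.

The example shows that Claim 1 of Barah et al., which asserts that earliest departures are optimal over their auxiliary polytope, does not follow from Conditions 1 and 2. Their theorem nevertheless holds as stated, by Theorem 1.

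## 4. Conclusion

For the model with fixed routes and travel times, mandatory trains, and exclusive track occupancy, Condition 1 alone makes the linear relaxation integral. A common rounding threshold keeps each train's legs in sequence, keeps trains on the same track apart, and reproduces the fractional solution on average. This proves the theorem of Barah et al. (2019) and justifies their extended formulation for every linear objective. Their extensions to headway constraints and variable speeds are not treated here.
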